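# The price of data-driven transformations in distributed reduced rank regression and sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a $d$-dimensional central subspace can be recovered from $m$ machines with $n$ observations each. The relevant transformations of the response are unknown combinations of $q$ candidates, and each link of a star network carries at most $b$ bits, both directions counted. In a Gaussian reduced rank model we prove a finite-sample lower bound for all interactive protocols. A three-step protocol with shared randomness attains it asymptotically, constant included. This requires a fixed number $p\ge 2d$ of covariates, a known signal level $\lambda$ with $n\lambda=O(q)$, $\min(b,q)\gg\log(mq)$, and sufficiently many machines. For homogeneous machines, the minimax efficiency relative to pooled data is then asymptotic to $1-4^{-b/(dq)}q/(q+n\lambda)$. A similar formula covers heterogeneity given by Gaussian random effects of known variance. For a Gaussian sliced inverse regression model with fixed dimension and signal, $n\le q\le nm$ slices and $b\ge C\log^2(nm)$, we determine the minimax rate up to a logarithm. These results answer a question of Chen, Xu and Zhu for Gaussian models.

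*Keywords:* Communication lower bound; Distributed estimation; Reduced rank regression; Sufficient dimension reduction

## 1. Introduction

When $N=nm$ observations are stored on $m$ machines, one would like to match the accuracy of the pooled sample while moving little data. This has been achieved for likelihood-based inference [10] and principal eigenspaces [8], among other problems. Chen, Xu and Zhu [5] treated reduced rank regression with $p$ covariates and $q$ responses. By taking the responses to be $q$ given transformations of one variable, they also covered sliced inverse regression [12] and related methods. Their theory assumes $q=o(n)$, and their algorithm transmits $O(pq)$ numbers per machine. They closed by asking what happens when the transformations must be learned at the local machines, especially for very large $q$.

We answer this question for Gaussian models, and for all protocols. Only $d$ combinations of the $q$ candidates matter, and their coefficients are a nuisance parameter. A machine can estimate them from its own data, or obtain information about them over its link. Suppose that the machines are homogeneous, $p\ge2d$ is fixed, and the squared signal strength is at least $\lambda$. Under the growth conditions (C2)–(C3) below, the minimax risk with $b$ bits per link is asymptotic to

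$$\frac{p-d}{N\lambda}\Big\{1-\frac{q}{q+n\lambda}\,4^{-b/(dq)}\Big\}^{-1}.\tag{1}$$

The first factor is the pooled risk. Learning the transformations locally multiplies it by $1+q/(n\lambda)$, and the pooled rate is attainable if and only if $q=O(n\lambda+b)$. The subtracted term in (1) is the Gaussian Wyner–Ziv distortion [17] for describing the transformations to a machine that uses its own data as side information.

Rates for singular subspaces from pooled data were obtained by Cai and Zhang [4], and rates for subspaces shared by heterogeneous tasks by Niu et al. [13]. Neither involves a bit constraint. The communication lower bounds of Braverman et al. [3] and Barnes et al. [1] remain valid when broadcasting is free. No bound of that kind can give (1): with a free downlink and enough machines, logarithmically many bits per machine attain the pooled risk (Corollary 1). A separation between these two network models is known for set disjointness [2].

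The closest work is that of Hadar et al. [9]. They showed that two parties with unlimited samples who exchange $b$ bits can estimate a correlation with minimax squared error $\{1+o(1)\}/(2b\log2)$. Each link in our network faces a similar problem, but with finitely many coordinates and with side information. A determinant inequality (Lemma 2) gives the sharp bound at every ratio $b/q$, and their constant reappears as $b/q\to0$. To our knowledge, neither the constant nor the rate in (1) was known.

Section 2 presents the canonical model, the protocol and the matching bounds. Section 3 applies them to sufficient dimension reduction, including the case of more slices than local observations. Section 4 lists what remains open.

We write $\sigma_k(\mathbf A)$ for the $k$th largest singular value, $\|\mathbf A\|$ and $\|\mathbf A\|_F$ for the spectral and Frobenius norms, and $a\wedge b=\min(a,b)$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that the ratio is bounded above and away from zero. Logarithms are natural, and $c,C$ are positive constants. Throughout, $1\le d<p$, $d_*=d\wedge(p-d)$, $m\ge2$ and $L=\log(mq)$.

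## 2. Distributed estimation

### 2.1. The model and the network

Machine $j\in\{1,\ldots,m\}$ observes

$$\mathbf Z_j=\mathbf U(\boldsymbol\Theta+\mathbf H_j)^\top+\mathbf G_j\in\mathbb R^{p\times q}.\tag{2}$$

Here $\mathbf U\in\mathbb R^{p\times d}$ has orthonormal columns. The entries of $\mathbf G_j$ are $N(0,1)$, those of $\mathbf H_j$ are $N(0,\eta)$, and all are independent. The variance $\eta\ge0$ measures heterogeneity. The unknown matrix $\boldsymbol\Theta\in\mathbb R^{q\times d}$ satisfies

$$q\mu\le\sigma_d^2(\boldsymbol\Theta)\le\sigma_1^2(\boldsymbol\Theta)\le\kappa q\mu,\tag{3}$$

where $\mu>0$ and $\kappa>1$. We treat $\mu$ and $\eta$ as known. In a reduced rank regression with orthogonal design, $\mathbf Z_j$ is $n^{1/2}$ times the local least squares estimate, and $\mu=n\lambda/q$. Random designs are handled in Section 3.

Machine 1 is the center. All machines share a random element $\Xi$ independent of the data, which includes any private seeds. For $j\ge2$, the center and machine $j$ exchange a string $\Pi_j$ of at most $b$ bits, which the other machines do not see. The rules are as follows.

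- The next speaker on a link, and the end of the exchange, are determined by $\Xi$ and the earlier bits on that link.
- A bit from machine $j$ depends on $\mathbf Z_j$, $\Xi$ and the earlier bits on its link.
- A bit from the center may depend on $\mathbf Z_1$, $\Xi$ and everything the center has seen.

The number of rounds is unrestricted. A protocol is *one-way* if the center sends nothing.

The center outputs an orthogonal projection $\widehat{\mathbf P}$ of rank $d$. As in [5], accuracy is measured by the trace correlation, so the loss is $1-\mathrm{tr}(\widehat{\mathbf P}\mathbf U\mathbf U^\top)/d$. Let $R(b)$ be the infimum over protocols of the largest expected loss over $\mathbf U$ and (3). We write $R(\infty)$ for the minimax risk with pooled data.

### 2.2. A three-step protocol

The center first learns the transformations from a small fraction of the machines. It then conveys a noisy version to the others. The use of a Gaussian test channel for estimation goes back to Zhang and Berger [19]. We implement it with the following device of Li and Anantharam [11].

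**Lemma 1.** *Suppose a sender knows a density $f$ and a receiver knows a positive density $g$ on the same Euclidean space. With shared randomness and $\ell$ bits, the sender can draw $W$ from $f$ and the receiver can output $W'$ such that $\Pr(W'\ne W\mid W)\le2^{-\ell}f(W)/g(W)$.*

**Proof of Lemma 1.** The Poisson matching lemma [11] constructs, from one Poisson process, a variable $X_h$ with density $h$ for every probability density $h$, such that $\Pr(X_{h'}\ne X_h\mid X_h)\le h(X_h)/h'(X_h)$. Adjoin an index $i\in\{1,\ldots,2^\ell\}$ to the sample space. The sender uses $h(w,i)=2^{-\ell}f(w)$, obtains $(W,i_0)$ and transmits $i_0$. The receiver uses $h'(w,i)=g(w)1(i=i_0)$. Apply the inequality for each value of $i_0$. □

Fix $\varepsilon\in(0,1/2)$, and put

$$\beta_0=\frac{(1-\varepsilon)b}{dq}\wedge\frac1\varepsilon,\qquad\alpha=\frac{1+\eta}{1+\mu+\eta}.$$

Define $r\in(0,1)$ and $\tau>0$ by

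$$\tau^2=1-r^2+\alpha r^2=4^{\beta_0}(1-r^2).\tag{4}$$

Real numbers sent to the center are clipped at $\pm(mq)^{10}$ and rounded to multiples of $(mq)^{-10}$. Each costs at most $C_0L$ bits.

**Algorithm 1.**

1. Each of $\lceil\varepsilon m\rceil$ local machines sends $k_0=q\wedge\lfloor b/(C_0pL)\rfloor$ columns of its matrix, the columns being assigned cyclically. The center averages the reports on each column to form $\bar{\mathbf Z}$. Let $\widehat{\mathbf V}\in\mathbb R^{q\times d}$ hold the leading right singular vectors of $\bar{\mathbf Z}$.

2. To each of the remaining $m_1$ local machines, the center conveys
$$\mathbf W_j=rq^{1/2}\widehat{\mathbf V}+(1-r^2)^{1/2}\mathbf N_j,$$
where $\mathbf N_j$ is standard normal. It uses Lemma 1 with fresh randomness and $\ell=\lceil(1+\varepsilon/2)dq\beta_0\rceil$. Let $\mathbf Q_j$ project onto the row space of $\mathbf Z_j$. Under the receiver's density $g_j$, the columns are independent $N\{0,\tau^2(\mathbf I-\mathbf Q_j)+q\mathbf Q_j\}$.

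3. These machines return $\mathbf Z_j\mathbf Z_j^\top$ and $\mathbf Z_j\mathbf W_j'$. Let $\mathbf F_1$ and $\mathbf F_2$ be the respective sums divided by $M=m_1q$. The output projects onto the leading $d$ eigenvectors of
$$\mathbf K=\mathbf F_1-\mathbf I+\mathbf F_2\boldsymbol\Omega^{-1}\mathbf F_2^\top,\qquad\boldsymbol\Omega=\eta\mathbf I+r^{-2}(1-r^2)\mathbf F_2^\top\mathbf F_2.$$
It is arbitrary if $\boldsymbol\Omega$ is singular.

### 2.3. Theoretical properties

Both bounds involve the function

$$\mathcal I(\mu,\eta,\beta)=\frac{(\mu+\eta)^2}{1+\mu+\eta}+\frac{\mu(1-4^{-\beta})}{(1+\eta)(1+\mu+\eta)}=\mu+\frac{\eta^2}{1+\eta}-\frac{\mu\,4^{-\beta}}{(1+\eta)(1+\mu+\eta)}.\tag{5}$$

In the middle expression, the first term is the information per column that a machine can extract alone. The second is what its link adds.

**Theorem 1.** *Let $\delta\in(0,1)$ satisfy $(1+\delta)^2\le\kappa(1-\delta)^2$ and $q\ge4d/\delta^2$. In model (2), for every $b\le\infty$,*

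$$R(b)\ge\frac{(1-\delta)^4\,(1-2e^{-\delta^2q/8})\,(p-d)}{mq\,\mathcal I\{\mu,\eta,b/(d_*q)\}+q(\mu+\eta)+2p}.$$

*For one-way protocols, the bound holds with $p-d$ in place of $d_*$.*

The proof rests on two lemmas. We write $\mathrm{MI}$ for mutual information.

**Lemma 2.** *Let $\mathbf z$ be $N(0,\mathbf I_q)$, let $\mathbf a$ be normal with any mean and covariance $v\mathbf I_q$, and let $\Pi$ take finitely many values. With $\mathbf A=\mathrm{cov}(\mathbf z\mid\Pi)$,*

$$E(\mathbf a^\top\mathbf A\mathbf a)\ge qv\exp\big[-2\{\mathrm{MI}(\mathbf z;\Pi)+\mathrm{MI}(\mathbf a;\Pi)\}/q\big].$$

**Proof of Lemma 2.** Put $\mathbf B=\mathrm{cov}(\mathbf a\mid\Pi)$. The arithmetic–geometric mean inequality gives

$$E(\mathbf a^\top\mathbf A\mathbf a\mid\Pi)\ge\mathrm{tr}(\mathbf A\mathbf B)\ge q(\det\mathbf A\det\mathbf B)^{1/q}.$$

The normal law maximizes entropy for a given covariance. Hence $E\log\det\mathbf A\ge-2\,\mathrm{MI}(\mathbf z;\Pi)$ and $E\log\det\mathbf B\ge q\log v-2\,\mathrm{MI}(\mathbf a;\Pi)$. Jensen's inequality completes the proof. □

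We next place a prior on the parameters. Let $\mathbf O=(\mathbf u_1,\ldots,\mathbf u_p)$ be a Haar orthogonal matrix whose first $d$ columns form $\mathbf U$. Independently, let $\boldsymbol\Theta=(\boldsymbol\theta_1,\ldots,\boldsymbol\theta_d)$ have independent $N(0,\mu)$ entries. For $k\le d<l$, define

$$\mathbf s_{jk}=\mathbf Z_j^\top\mathbf u_k,\quad\mathbf z_{jl}=\mathbf Z_j^\top\mathbf u_l,\quad\mathbf a_{jk}=\frac{\boldsymbol\theta_k+\eta\mathbf s_{jk}}{1+\eta},\quad S_{jkl}=\mathbf z_{jl}^\top\mathbf a_{jk}.$$

Given $(\mathbf O,\boldsymbol\Theta)$, the vectors $\mathbf s_{jk}$ and $\mathbf z_{jl}$ are independent, with laws $N\{\boldsymbol\theta_k,(1+\eta)\mathbf I\}$ and $N(0,\mathbf I)$. Write $\mathbf s_j=(\mathbf s_{jk})_k$ and $\mathbf z_j=(\mathbf z_{jl})_l$. Let $\mathcal G$ be generated by $\mathbf O$, $\boldsymbol\Theta$, $\Xi$, $\mathbf Z_1$, all $\mathbf s_j$ and all $\Pi_j$. When $b=\infty$, include all the data in $\mathcal G$.

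**Lemma 3.** *Under this prior,*

$$J:=\frac1{d(p-d)}\sum_{k\le d<l}E\Big\{E\Big(\sum_jS_{jkl}\,\Big|\,\mathcal G\Big)\Big\}^2\le mq\,\mathcal I\{\mu,\eta,b/(d_*q)\}+q(\mu+\eta).$$

*For one-way protocols, $d_*$ may be replaced by $p-d$.*

**Proof of Lemma 3.** The $S_{jkl}$ are centered and uncorrelated across $j$, and

$$ES_{jkl}^2=q\{\mu+\eta^2/(1+\eta)\}\le q(\mu+\eta).\tag{6}$$

This settles the case $b=\infty$. For finite $b$ we proceed in three steps.

*Step 1. The links contribute additively.* Fix $\Xi$. For a string $\pi$, let $A_{j,\pi}$ be the set of values of $\mathbf Z_j$ consistent with the bits that machine $j$ sends in $\pi$. The event $\{\Pi_j=\pi_j\text{ for all }j\ge2\}$ is the intersection of the events $\{\mathbf Z_j\in A_{j,\pi_j}\}$ and an event depending on $\mathbf Z_1$. Hence $\mathbf z_1,\ldots,\mathbf z_m$ are independent given $\mathcal G$.

The $\mathbf a_{jk}$ are $\mathcal G$-measurable. With $\xi_{jkl}=E(S_{jkl}\mid\mathcal G)$, we therefore have $E\xi_{ikl}\xi_{jkl}=ES_{ikl}S_{jkl}=0$ for $i\ne j$. It suffices to bound each $E\xi_{jkl}^2$. For $j=1$ we use (6).

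*Step 2. Isolating a link.* Let $j\ge2$, and condition on $\mathcal C_j=(\mathbf O,\mathbf s_j,\Xi)$. Then $\mathbf z_j$ is independent of $(\boldsymbol\Theta,\mathbf Z_{-j})$, where $\mathbf Z_{-j}$ denotes the data on the other machines. The event $\{\Pi_j=\pi\}$ is the intersection of an event depending on $\mathbf z_j$ and one depending on $\mathbf Z_{-j}$. On this event, the other strings are functions of $\mathbf Z_{-j}$. So $\mathbf z_j$ has the same law given $\mathcal G$ as given $(\mathcal C_j,\Pi_j)$. Consequently,

$$E\xi_{jkl}^2=ES_{jkl}^2-E(\mathbf a_{jk}^\top\mathbf A_{jl}\mathbf a_{jk}),\qquad\mathbf A_{jl}=\mathrm{cov}(\mathbf z_{jl}\mid\mathcal C_j,\Pi_j).\tag{7}$$

*Step 3. Counting bits.* Given $\mathcal C_j$, the $p$ vectors $\mathbf a_{jk}$ and $\mathbf z_{jl}$ are independent and normal. Each $\mathbf a_{jk}$ has covariance $v\mathbf I$, where

$$v=\frac{\mu}{(1+\eta)(1+\mu+\eta)}.$$

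Under this conditional law, put $x_k=\mathrm{MI}(\mathbf a_{jk};\Pi_j)$ and $y_l=\mathrm{MI}(\mathbf z_{jl};\Pi_j)$. The string $\Pi_j$ has at most $2^b$ values, so independence gives $\sum_kx_k+\sum_ly_l\le b\log2$. The average of $x_k+y_l$ over $(k,l)$ is thus at most $(b\log2)/d_*$.

By Lemma 2 and convexity, the average over $(k,l)$ of the subtracted term in (7) is at least $qv\,4^{-b/(d_*q)}$. Combining (5), (6) and (7) proves the bound.

In a one-way protocol, $\Pi_j$ is a function of $(\mathcal C_j,\mathbf z_j)$. Every $x_k$ then vanishes, which gives the second claim. □

**Proof of Theorem 1.** We integrate by parts on the orthogonal group, in the manner of the equivariant van Trees inequality of Wahl [16].

Use the prior above with variance $\mu'=\mu/(1-\delta)^2$. Let $\mathcal A$ be the event (3) and put $\pi_0=\Pr(\mathcal A)$. The singular values of a standard normal $q\times d$ matrix are within $d^{1/2}+t$ of $q^{1/2}$ with probability at least $1-2e^{-t^2/2}$ [7]. Taking $t=\delta q^{1/2}/2$ gives $\pi_0\ge1-2e^{-\delta^2q/8}$.

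Up to a constant, the log-density of $\mathbf Z_j$ is

$$-\sum_k\frac{\|\mathbf s_{jk}-\boldsymbol\theta_k\|^2}{2(1+\eta)}-\sum_l\frac{\|\mathbf z_{jl}\|^2}{2}.$$

Rotate $(\mathbf u_k,\mathbf u_l)$ to $(\mathbf u_k\cos t+\mathbf u_l\sin t,\ \mathbf u_l\cos t-\mathbf u_k\sin t)$. The derivative of this log-density at $t=0$ is $S_{jkl}$. The rotation preserves Haar measure, so differentiating $E(1_{\mathcal A}\mathbf u_l^\top\widehat{\mathbf P}\mathbf u_k)$ gives

$$E\big\{1_{\mathcal A}(\mathbf u_k^\top\widehat{\mathbf P}\mathbf u_k-\mathbf u_l^\top\widehat{\mathbf P}\mathbf u_l)\big\}=E\Big(1_{\mathcal A}\,\mathbf u_l^\top\widehat{\mathbf P}\mathbf u_k\sum_jS_{jkl}\Big).$$

The sum of scores may be replaced by its conditional expectation given $\mathcal G$, because the other factors are $\mathcal G$-measurable.

Let $\mathcal L$ be the loss and put $\rho=E(\mathcal L1_{\mathcal A})$. We have

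$$\sum_k\mathbf u_k^\top\widehat{\mathbf P}\mathbf u_k=d(1-\mathcal L),\quad\sum_l\mathbf u_l^\top\widehat{\mathbf P}\mathbf u_l=d\mathcal L,\quad\sum_{k,l}(\mathbf u_l^\top\widehat{\mathbf P}\mathbf u_k)^2\le d\mathcal L.$$

Summing over $(k,l)$ and applying the Cauchy–Schwarz inequality yields

$$(p-d)\pi_0-p\rho\le\{(p-d)\rho J\}^{1/2}.$$

If the left side is nonnegative, squaring gives $\rho\ge(p-d)\pi_0^2/(J+2p)$. If it is negative, the same inequality is immediate. The maximal risk is therefore at least

$$\rho/\pi_0\ge\frac{(p-d)\pi_0}{J+2p}.\tag{8}$$

Apply Lemma 3 with $\mu'$, and note that $\mathcal I(\mu',\eta,\beta)\le(\mu'/\mu)^2\,\mathcal I(\mu,\eta,\beta)$. □

For the matching upper bound we assume the following conditions.

(C1) The numbers $p$, $d$ and $\kappa$ are fixed, and $p\ge2d$.

(C2) $\mu+\eta=O(1)$.

(C3) $(b\wedge q)/L\to\infty$ and $m\mu(b\wedge q)/(qL)\to\infty$.

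Condition (C2) describes the regime in which one machine cannot estimate the transformations consistently. It allows $\mu\to0$. Condition (C3) says that a link can carry a growing number of rounded reals, and that the links together suffice for the center to learn the transformations.

**Theorem 2.** *In model (2), under (C1)–(C3),*

$$R(b)\sim\frac{p-d}{mq\,\mathcal I\{\mu,\eta,b/(dq)\}}.\tag{9}$$

*This includes $b=\infty$. Algorithm 1 attains (9) when $\varepsilon\to0$ sufficiently slowly.*

In the proof, $\varepsilon$ is fixed and all estimates are uniform over the parameters. An event is *likely* if it fails with probability $O\{(mq)^{-2}\}$. Conditions (C2) and (C3) imply that $m\to\infty$, that $\mu\ge1/m$ eventually, and that

$$r^2\asymp\beta_0\asymp(b\wedge q)/q,\qquad1-r^2\asymp1,\qquad L=o(r^2q),\qquad L=o(Mr^2\mu).\tag{10}$$

Since $\ell\le(1-\varepsilon/2)b+1$ and Step 3 uses $O(L)$ bits, the protocol eventually respects the budget.

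Rotating $\mathbf U$ and $\boldsymbol\Theta$ together does not change the law of the data. We may therefore write $\boldsymbol\Theta=q^{1/2}\mathbf V\,\mathrm{diag}(t_k)$, where $\mathbf V$ has orthonormal columns $\mathbf v_k$, $t_k>0$ and $\mu\le t_k^2\le\kappa\mu$.

**Lemma 4.** *Under (C1)–(C3), it is likely that $\|\widehat{\mathbf V}\mathbf R-\mathbf V\|=o(1)$ for an orthogonal matrix $\mathbf R$ determined by Step 1 and $\mathbf V$, and that $\mathbf W_j'=\mathbf W_j$ for all machines in Step 2.*

**Proof of Lemma 4.** Every column is reported at least $k_1=\lfloor\varepsilon mk_0/q\rfloor$ times, and $k_1\mu\to\infty$ by (C2) and (C3). Since $q/L\to\infty$, a chi-squared tail bound shows it is likely that

$$\|\bar{\mathbf Z}-\mathbf U\boldsymbol\Theta^\top\|_F^2=O(q/k_1)=o(q\mu).$$

The first claim follows from (3) and the singular vector form of the Davis–Kahan theorem [18].

Let $f$ be the density of $\mathbf W_j$ given Step 1. Multiplying $\widehat{\mathbf V}$ and all $\mathbf W_j$ by $\mathbf R$ changes neither the ratios $f(\mathbf W_j)/g_j(\mathbf W_j)$ nor the formula for $\mathbf K$. We take $\mathbf R=\mathbf I$ from now on.

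The matrices $\mathbf N_j$ are independent of the data. Each estimate below follows from normal and chi-squared tail bounds and fails with probability $O\{(mq)^{-3}\}$ for a given $j$.

The vector $\mathbf s_{jk}$ lies in the row space of $\mathbf Z_j$. Hence

$$\|(\mathbf I-\mathbf Q_j)\mathbf v_k\|^2\le\Big\|\mathbf v_k-\frac{t_k\,\mathbf s_{jk}}{q^{1/2}(1+\eta+t_k^2)}\Big\|^2=\frac{1+\eta}{1+\eta+t_k^2}+o(1)\le\alpha+o(1).$$

Expanding the square in the definition of $\mathbf W_j$ gives

$$\|(\mathbf I-\mathbf Q_j)\mathbf W_j\|_F^2\le r^2qd\{\alpha+o(1)\}+O\{r(qL)^{1/2}\}+(1-r^2)\|\mathbf N_j\|_F^2.$$

We have $\|\mathbf N_j\|_F^2=qd\{1+o(1)\}$. By (4) and (10), the right side is therefore at most $\tau^2\|\mathbf N_j\|_F^2+o(r^2q)$. Also $\|\mathbf Q_j\mathbf W_j\|_F^2=O(q)$. It follows that

$$\log\frac{f(\mathbf W_j)}{g_j(\mathbf W_j)}=\frac{qd}2\log\frac{\tau^2}{1-r^2}+\frac{\|(\mathbf I-\mathbf Q_j)\mathbf W_j\|_F^2}{2\tau^2}-\frac{\|\mathbf N_j\|_F^2}2+O(L)\le\{1+o(1)\}\,dq\beta_0\log2.$$

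By Lemma 1, the conditional probability of a decoding error is at most $2^{-\varepsilon dq\beta_0/3}$. This is eventually below $(mq)^{-3}$. A union bound over $j$ completes the proof. □

**Proof of Theorem 2.** For the lower bound, note that $d_*=d$ and $q\to\infty$. By (5) and (C2),

$$mq\,\mathcal I\{\mu,\eta,b/(dq)\}\ge c\{mq(\mu+\eta)^2+m\mu(b\wedge q)\}.$$

By (C3), this dominates $q(\mu+\eta)+2p$. Apply Theorem 1 with $\delta=q^{-1/4}$.

For the upper bound, the loss is at most one and the right side of (9) is at least $c/(mq)$. We may thus restrict to likely events, and use $\mathbf W_j$ in place of $\mathbf W_j'$. Condition on an outcome of Step 1 as in Lemma 4. Stack the matrices $\mathbf s_j$, $\mathbf z_j$ and $\mathbf W_j$ of the $m_1$ machines into matrices $\mathbf s$, $\mathbf z$ and $\mathbf W$ with $M$ rows. Then $\mathbf z$ is standard normal and independent of $(\mathbf s,\mathbf W)$, and

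$$E\,\mathbf s^\top\mathbf s/M=\mathrm{diag}(1+\eta+t_k^2),\quad E\,\mathbf s^\top\mathbf W/M=r\,\mathrm{diag}(t_k)+o(r\mu^{1/2}),\quad E\,\mathbf W^\top\mathbf W/M=\mathbf I.$$

Consider the Gram matrix of $(\mathbf s,\mathbf z,\mathbf W)$ divided by $M$. Each centered entry is a normal variable with variance $O(1/M)$ plus an average of $M$ independent sub-exponential variables. By Bernstein's inequality and (10), it is likely that all of them are $O\{(L/M)^{1/2}\}=o(r\mu^{1/2})$.

Put

$$\omega_k=\eta+(1-r^2)t_k^2,\qquad c_k=rt_k/\omega_k,\qquad\Delta_k=\eta+t_k^2+r^2t_k^2/\omega_k,$$

and let $\mathbf C=\mathrm{diag}(c_k)$ and $\mathbf D=\mathrm{diag}(\Delta_k)$. Each of these three quantities has the same order for all $k$. Moreover, $\omega_k\asymp\mu+\eta$, and $\Delta_k\ge2rt_k$ because $\omega_k\le\eta+t_k^2$. In a basis extending $\mathbf U$, we obtain

$$\boldsymbol\Omega=\mathrm{diag}(\omega_k)+o(\mu),\qquad\mathbf K=\begin{pmatrix}\mathbf D&0\\0&0\end{pmatrix}+o(\Delta_1).$$

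The lower left block of $\mathbf K$ is

$$\mathbf K_{21}=\mathbf z^\top(\mathbf s+\mathbf W\mathbf C)/M+o(c_1)\|\mathbf z^\top\mathbf W/M\|+o(M^{-1/2}).\tag{11}$$

The last term accounts for rounding, since $c_1=O(m^{1/2})$.

By the Davis–Kahan theorem, the leading eigenspace is spanned by $(\mathbf I,\mathbf X^\top)^\top$ for some $\mathbf X=o(1)$. Its invariance under $\mathbf K$ means that

$$\mathbf K_{21}+\mathbf K_{22}\mathbf X=\mathbf X(\mathbf K_{11}+\mathbf K_{12}\mathbf X).$$

Hence $\|\mathbf X\|_F=\{1+o(1)\}\|\mathbf K_{21}\mathbf D^{-1}\|_F$. The loss is at most $\|\mathbf X\|_F^2/d$.

The $k$th column of the main term in (11) has expected squared norm $\{1+o(1)\}(p-d)w_k/M$, where

$$w_k=1+\eta+t_k^2+2c_krt_k+c_k^2=(1+\omega_k)\Delta_k/\omega_k.$$

The remainders in (11) are negligible in mean square, because $w_k\ge1+c_k^2$ and $E\|\mathbf z^\top\mathbf W/M\|_F^2=d(p-d)/M$. Next,

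$$\Delta_k^2/w_k=\omega_k^2/(1+\omega_k)+r^2t_k^2$$

is increasing in $t_k^2$. At $t_k^2=\mu$ we have $1+\omega_k=(1+\mu+\eta)\tau^2$, and by (4) this expression equals

$$\frac{(\mu+\eta)^2+\tau^{-2}-1}{1+\mu+\eta}=\mathcal I(\mu,\eta,\beta_0).$$

The risk is therefore at most $\{1+o(1)\}(p-d)/\{M\,\mathcal I(\mu,\eta,\beta_0)\}$. Finally, $M\sim(1-\varepsilon)mq$, and concavity of $1-4^{-\beta}$ gives

$$\mathcal I(\mu,\eta,\beta_0)\ge\{(1-\varepsilon)\wedge(1-4^{-1/\varepsilon})\}\,\mathcal I\{\mu,\eta,b/(dq)\}.$$

Letting $\varepsilon\to0$ proves (9). □

The order $d$ need not be supplied to the algorithm. By the proof of Lemma 4, it is likely that exactly $d$ singular values of $\bar{\mathbf Z}$ exceed $(q\mu)^{1/2}/2$.

The next result shows that the cost in (9) comes from charging for the downlink.

**Corollary 1.** *Assume (C1), (C2), $q/L\to\infty$ and $m\mu/q\to\infty$. If bits sent by the center are free, then $O(L)$ bits per machine give risk $\{1+o(1)\}R(\infty)$.*

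**Proof of Corollary 1.** Condition (C3) holds for $b=\infty$. Run Algorithm 1 with $b=\infty$ but $k_0=1$. The choice of $k_0$ enters the proof only through $k_1\mu\to\infty$, which still holds. □

For example, take $\eta=0$, $\mu=1/n$, $q=n^2$ and $m=n^4$, which corresponds to $\lambda=1$. With a free downlink, $O(\log n)$ bits per machine match the pooled risk. With $n$ bits per link in total, every protocol is worse by a factor of order $n$.

Chen, Xu and Zhu [5] regard a total cost of order $mpq$ as minimal. Theorem 1 supports this for one-way protocols with weak local signals. If $\eta=0$, $\mu\to0$, and $m$, $q/d$ and $mq\mu/p$ diverge, such protocols need $b\ge c(p-d)q$ to reach risk of order $(p-d)/(mq\mu)$. For two-way protocols, under (C1)–(C3), the scale $(p-d)q$ is replaced by $dq$.

## 3. Sufficient dimension reduction

Let $\boldsymbol\Gamma\in\mathbb R^{q\times d}$, with rows $\boldsymbol\gamma_i^\top$, satisfy

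$$\lambda\le\sigma_d^2(\boldsymbol\Gamma)\le\sigma_1^2(\boldsymbol\Gamma)\le\kappa\lambda.\tag{12}$$

Obtain $\boldsymbol\Gamma_j$ by adding independent $N(0,\nu/q)$ variables to the entries of $\boldsymbol\Gamma$. We consider two models for the $n$ observations on machine $j$. In both, the errors are standard normal, the regressors have a fixed law, and errors, regressors and random effects are independent.

(M1) *Multivariate response.* Here $\mathbf y_{i,j}=\boldsymbol\Gamma_j\mathbf U^\top\mathbf x_{i,j}+\mathbf e_{i,j}$ and $n/L\to\infty$. The covariates are centered and uniformly sub-Gaussian with identity covariance. Their laws may differ between machines.

(M2) *Inverse regression* [6]. Here $\mathbf x_{i,j}=\mathbf U\boldsymbol\Gamma_j^\top\boldsymbol\phi(Y_{i,j})+\mathbf e_{i,j}$ and $n/(qL)\to\infty$. The $q$ basis functions satisfy $E\boldsymbol\phi\boldsymbol\phi^\top=\mathbf I$ and $\|\boldsymbol\phi\|^2\le Cq$. Normalized indicators of equiprobable slices are an example.

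In both models the central subspace is the span of $\mathbf U$. The unknown transformations are $\boldsymbol\Gamma_j^\top\mathbf y$ and $\boldsymbol\Gamma_j^\top\boldsymbol\phi(Y)$, respectively.

**Proposition 1.** *Put $\mu=n\lambda/q$ and $\eta=n\nu/q$. Under (C1)–(C3), the minimax risk in each of (M1) and (M2) satisfies (9). When $\nu=0$, it is asymptotic to (1).*

**Proof of Proposition 1.** In either model, machine $j$ observes a design $\mathbf D_j$ and the matrix $\mathbf D_j\mathbf B_j$ plus standard normal noise, where $\mathbf B_j$ is $\mathbf U\boldsymbol\Gamma_j^\top$ or its transpose. There are numbers $n_\pm\sim n$ for which it is likely that

$$n_-\mathbf I\preceq\mathbf D_j^\top\mathbf D_j\preceq n_+\mathbf I\quad\text{for all }j.$$

This follows from sub-Gaussian covariance concentration [15] in (M1), and from the matrix Chernoff inequality [14] in (M2).

On this event, a machine can add to its least squares estimate independent normal noise with column covariance $n_-^{-1}\mathbf I-(\mathbf D_j^\top\mathbf D_j)^{-1}$. The result is $\mathbf B_j+n_-^{-1/2}\mathbf G_j$, a rescaling of (2).

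Conversely, a machine holding $\mathbf B_j+n_+^{-1/2}\mathbf G_j$ can draw $\mathbf D_j$, multiply by it, and add normal noise with column covariance $\mathbf I-\mathbf D_j\mathbf D_j^\top/n_+$. This produces regression data with the correct law.

Up to $O\{(mq)^{-2}\}$, the minimax risk thus lies between the risks in (2) with $(\mu,\eta)$ multiplied by $n_+/n$ and by $n_-/n$. Both satisfy (9). □

For $\nu=0$, formula (1) has three consequences under (C1)–(C3).

- If $b=o(n\lambda)$, the pooled risk is multiplied asymptotically by $1+q/(n\lambda)$.
- If $n\lambda+b=o(q)$, the factor is asymptotic to $q/\{n\lambda+(2\log2)b/d\}$.
- The factor tends to one if and only if $b/q\to\infty$.

The same phenomenon occurs for smooth transformations with a weak signal. We state this in the sequence form of the model.

**Corollary 2.** *Consider (2) with infinitely many columns, $\eta=0$ and $\boldsymbol\Theta=n^{1/2}\boldsymbol\Gamma$. Let $\boldsymbol\Gamma$ range over (12) subject to $\sum_ii^{2s}\|\boldsymbol\gamma_i\|^2\le1$, with $s>0$ fixed. If (C1)–(C3) hold with $q=\lambda^{-1/(2s)}$ and $\mu=n\lambda/q$, the minimax risk is of order*

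$$\frac1{N\lambda}\Big(1+\frac{\lambda^{-1/(2s)}}{n\lambda+b}\Big).$$

**Proof of Corollary 2.** The class contains every matrix satisfying (12) that is supported on the first $\lfloor(d\kappa\lambda)^{-1/(2s)}\rfloor$ rows. The remaining columns of the data are then pure noise, and Theorem 2 gives the lower bound. For the upper bound, keep the first $\lceil(2/\lambda)^{1/(2s)}\rceil$ columns. The discarded rows of $\boldsymbol\Gamma$ have total squared norm at most $\lambda/2$, so Theorem 2 applies with $\lambda/2$ and $2\kappa$. □

We turn to a fixed signal and more slices than local observations. Fix $\lambda\in(0,1)$. Let all $N$ observations be independent and identically distributed, with $Y$ uniform on $\{1,\ldots,q\}$ and

$$\mathbf x\mid Y\ \text{ distributed as }\ N(\mathbf U\boldsymbol\gamma_Y,\ \mathbf I-\lambda\mathbf U\mathbf U^\top).\tag{13}$$

Put $\boldsymbol\Lambda=q^{-1}\sum_i\boldsymbol\gamma_i\boldsymbol\gamma_i^\top$. The parameter class requires the eigenvalues of $\boldsymbol\Lambda$ to lie in $[\lambda/2,2\lambda]$, and $q^{-1}\sum_i\|\boldsymbol\gamma_i\|^4\le12d^2$. The linearity condition holds, and the central subspace is the span of $\mathbf U$.

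**Theorem 3.** *There are constants $c,C$ depending only on $p$, $d$ and $\lambda$ with the following property. If $2\le n\le q\le N$, $q\ge C$ and $b\ge C\log^2N$, the minimax risk in (13) satisfies*

$$\frac c{m\min(n,\ n^2/q+b)}\le R(b)\le\frac C{m\min(n,\ n^2/q+b/\log N)}.$$

**Proof of Theorem 3.** *Lower bound.* Take $\mathbf O$ Haar and the $\boldsymbol\gamma_i$ independent $N(0,\lambda\mathbf I_d)$. For large $q$, the parameter class has prior probability at least $1/2$, by the law of large numbers and Markov's inequality. Define $\mathbf s_j$ and $\mathbf z_j$ from the coordinates of the covariates in the basis $\mathbf O$. Add all labels $Y_{i,j}$ to $\mathcal G$, and the labels on machine $j$ to $\mathcal C_j$.

For the pair $(k,l)$, one observation contributes the score $za$, where

$$z=\mathbf u_l^\top\mathbf x,\qquad a=\frac{\gamma_{Y,k}-\lambda\,\mathbf u_k^\top\mathbf x}{1-\lambda}.$$

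Given the labels, $a$ has mean zero and variance $v=\lambda/(1-\lambda)$. The derivation of (8) and Steps 1 and 2 of Lemma 3 are unchanged. Each machine contributes at most $nv$ to $J$.

For $j\ge2$, split the score of machine $j$ into two parts. The first comes from observations whose label is repeated on that machine. Their expected number is at most $n^2/q$, so this part has second moment at most $vn^2/q$.

The second part comes from the remaining $n'$ observations, and vanishes if $n'=0$. Given $\mathcal C_j$, their coefficients $a$ are independent $N(0,v)$. Step 3 of Lemma 3 therefore applies in dimension $n'$. It bounds the second moment of the conditional expectation of this part, averaged over $(k,l)$, by

$$n'v\{1-4^{-b/(d_*n')}\}\le(2\log2)\,vb.$$

Hence $J\le Cm\min(n,n^2/q+b)+nv$. Since $q\le N$, we have $n\le m\min(n,n^2/q)$. Now (8) gives the lower bound.

*Upper bound.* Consider the kernel $q\,1(Y=Y')\,\mathbf x\mathbf x'^\top$ and its symmetrization. Its mean is $\mathbf U\boldsymbol\Lambda\mathbf U^\top$ and its second moment is $O(q)$. Its conditional mean given one observation has second moment $O(1)$. By Hoeffding's variance formula, the average of the $m$ local U-statistics has mean squared error

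$$O\{1/N+q/(mn^2)\}=O\{q/(mn^2)\}.$$

Sending these statistics takes $O(\log N)$ bits per machine.

For a second estimator, form disjoint groups of $\lceil q/n\rceil$ machines. There are at least $N/(4q)$ groups, each with at least $q$ observations. Independently for each group, shared randomness marks every label with probability

$$\varpi=1\wedge\frac{b}{C_1n\log N}.$$

Machines send their observations with marked labels. If $C_1$ and then $C$ are large enough, a Chernoff bound shows that all messages fit the budget except with probability $O(N^{-2})$. Longer messages are truncated.

Within a group, the center forms the U-statistic of the kernel above multiplied by $\varpi^{-1}1(Y\text{ is marked})$. It is unbiased for $\mathbf U\boldsymbol\Lambda\mathbf U^\top$. Its conditional mean given the marks has variance $O\{1/(q\varpi)\}$, by the fourth moment constraint. Its expected conditional variance has the same order of bound, by Hoeffding's formula. Averaging over groups gives mean squared error $O\{1/(N\varpi)\}$.

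For both estimators, clipping and rounding to $O(\log N)$ bits has a negligible effect, since $\|\boldsymbol\gamma_i\|\le Cq^{1/4}$. The matrix $\mathbf U\boldsymbol\Lambda\mathbf U^\top$ has eigengap at least $\lambda/2$. The Davis–Kahan theorem [18] then bounds the loss by a constant times the squared Frobenius error. Choosing the better estimator completes the proof. □

In model (13), pooled data give risk of order $1/N$ for every $q$ in the stated range. Once $q/n\to\infty$, a distributed protocol can match this rate only if $b\ge cn$. Up to a logarithm, that is the cost of sending the raw data, although the target has fixed dimension.

## 4. Concluding remarks

The lower bounds extend to any larger model that contains the Gaussian ones. The upper bounds are more restricted. Theorem 2 uses a known noise covariance, known $\mu$ and $\eta$, and fixed $p\ge2d$, and its coding step is not computationally efficient. We have not shown that Theorem 1 is sharp for $p<2d$, for one-way protocols, or when there are too few machines for (C3). We also do not know whether the logarithm in Theorem 3, which includes the cost of naming a slice, can be removed.

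## References

[1] L.P. Barnes, Y. Han, A. Özgür, Lower bounds for learning distributions under communication constraints via Fisher information, J. Mach. Learn. Res. 21 (2020).

[2] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan, A tight bound for set disjointness in the message-passing model, in: Proc. FOCS, 2013.

[3] M. Braverman, A. Garg, T. Ma, H.L. Nguyen, D.P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, in: Proc. STOC, 2016.

[4] T.T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, Ann. Statist. 46 (2018) 60–89.

[5] C. Chen, W. Xu, L. Zhu, Distributed estimation in heterogeneous reduced rank regression: With application to order determination in sufficient dimension reduction, J. Multivariate Anal. 190 (2022) 104991.

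[6] R.D. Cook, Fisher lecture: Dimension reduction in regression, Statist. Sci. 22 (2007) 1–26.

[7] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

[8] J. Fan, D. Wang, K. Wang, Z. Zhu, Distributed estimation of principal eigenspaces, Ann. Statist. 47 (2019) 3009–3031.

[9] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, in: Proc. STOC, 2019.

[10] M.I. Jordan, J.D. Lee, Y. Yang, Communication-efficient distributed statistical inference, J. Am. Stat. Assoc. 114 (2019) 668–681.

[11] C.T. Li, V. Anantharam, A unified framework for one-shot achievability via the Poisson matching lemma, IEEE Trans. Inform. Theory 67 (2021) 2624–2651.

[12] K.-C. Li, Sliced inverse regression for dimension reduction, J. Am. Stat. Assoc. 86 (1991) 316–327.

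[13] X. Niu, L. Su, J. Xu, P. Yang, Learning with shared representations: Statistical rates and efficient algorithms, arXiv:2409.04919.

[14] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[16] M. Wahl, Lower bounds for invariant statistical models with applications to principal component analysis, Ann. Inst. Henri Poincaré Probab. Stat. 58 (2022).

[17] A.D. Wyner, The rate-distortion function for source coding with side information at the decoder II: General sources, Inform. Control 38 (1978) 60–80.

[18] Y. Yu, T. Wang, R.J. Samworth, A useful variant of the Davis–Kahan theorem for statisticians, Biometrika 102 (2015) 315–323.

[19] Z. Zhang, T. Berger, Estimation via compressed information, IEEE Trans. Inform. Theory 34 (1988) 198–211.
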